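\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amssymb,amsmath,amsthm,booktabs,enumitem}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{clm}{Claim}
\newtheorem{assume}{Assumption}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\calH{\mathcal{H}}
\def\calU{\mathcal{U}}
\def\calW{\mathcal{W}}
\def\calV{\mathcal{V}}
\def\calE{\mathcal{E}}
\def\calC{\mathcal{C}}
\def\OT{\mathrm{OT}}
\def\dd{\,\mathrm{d}}
\def\Re{\operatorname{Re}}
\def\Im{\operatorname{Im}}
\def\sign{\operatorname{sign}}

\title{Exact Dimension Dependence of Optimal Transport\\ posed as Learning Gaussian Kernel Embedding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nath and Jawanpuria estimate an Optimal Transport (OT) plan by matching the kernel embeddings of its marginals up to a tolerance $\delta$. They state that this recovers an $\epsilon$-optimal plan with a sample complexity in which no term depends on the dimension $d$. This work determines the approximation error of their formulation, which they leave unquantified. For the Gaussian kernel and costs of unit RKHS norm, the worst-case error is, up to universal constants,
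\[
\min\Big\{1,\ \sqrt{\big(\min\{d,\sqrt\ell\}+\log d\big)/\ell}\Big\},\qquad \ell=\log(1/\delta),
\]
for all $d$ and $\delta\le1/e$. The same expression is the risk of their kernelized estimator from $m$ samples whenever $\delta\ge m^{-1/2}$. Accuracy $\epsilon$ then takes $\exp\big(\Theta(\epsilon^{-2}\min\{d,\epsilon^{-2}\})\big)\,d^{\Theta(1/\epsilon^2)}$ samples. The method is therefore not dimension-free, but it is polynomial in the dimension at every fixed accuracy. For smaller tolerances $\delta=\tau/\sqrt m$, we show that the risk in high dimension has order $(\log(1/\tau))^{-1/4}$ when $\tau$ is small and at least $m^{-1/20}$. The estimator is consistent uniformly in $d$ if and only if $\delta\sqrt m\to0$.
\end{abstract}

\section{Introduction}
Machine learning applications of Optimal Transport usually have access only to samples from the two marginals. Even for smooth costs, the worst-case estimation rate deteriorates with the dimension~\cite{manole}. Kernel mean embeddings, in contrast, are estimated from $m$ samples at the rate $m^{-1/2}$ in every dimension.

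Nath and Jawanpuria~\cite{nath} use this contrast to design an estimator. They assume that the cost lies in a tensor product of reproducing kernel Hilbert spaces (RKHS). They then minimize the expected cost over plans whose marginal embeddings are within a tolerance $\delta$ of the empirical ones. The error of such an estimator has two parts:
\begin{itemize}[noitemsep,topsep=0pt,leftmargin=*]
\item the estimation error, between the sample and population versions of the relaxed problem. For fixed hyper-parameters, theorem~2 in~\cite{nath} states a dimension-free bound of $O(m^{-1/2})$.
\item the approximation error $\epsilon$, between the relaxed problem and OT. This is said to vanish with the hyper-parameters, and footnote~1 in~\cite{nath} asserts that the terms involving $\epsilon$ are also independent of the dimension.
\end{itemize}
To our knowledge, no rate for the second part has appeared, although it decides how many samples an $\epsilon$-optimal plan takes.

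We settle this question for the Gaussian kernel, which is the kernel employed in the experiments of~\cite{nath}. The contributions are as follows:
\begin{enumerate}[noitemsep,topsep=0pt,leftmargin=*]
\item we find the worst-case approximation error for all $d$ and $\delta$, up to universal constants (Theorem~\ref{thm:approx}). As $d$ increases, the error grows like $\sqrt d$, stays on a long plateau, and then grows like $\sqrt{\log d}$ until it is of constant order.
\item we show that the same expression is the risk of the kernelized estimator whenever the tolerance is at least the sampling noise $m^{-1/2}$ (Theorem~\ref{thm:above}).
\item we show that the dimension disappears exactly when the tolerance is negligible compared with this noise, and we find the rate at which this happens (Theorem~\ref{thm:below}).
\end{enumerate}

The lower bounds show that the assertion in the footnote fails for the Gaussian kernel. It fails already for the single cost $-e^{-|x|^2-|y|^2}$ and targets with two atoms. The upper bounds give the strongest statement that can replace it: for arbitrary marginals on $\R^d$, a number of samples polynomial in $d$ suffices at each fixed $\epsilon$, and the degree of the polynomial is $\Theta(\epsilon^{-2})$.

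\section{Background on OT and Gaussian Embeddings}
This section fixes the notation. The symbols $\lesssim,\gtrsim,\asymp$ hide positive universal constants, and $C$ denotes a universal constant that may change between lines.

\subsubsection*{Optimal Transport}
For probability measures $p,q$ on $\R^d$ and a bounded continuous cost $c$, let $\OT_c(p,q)$ be the minimum of $\int c\dd\pi$ over the joint laws $\pi$ with marginals $\pi_1=p$ and $\pi_2=q$. This is a convex function of $(p,q)$. We write $\hat p,\hat q$ for the empirical measures of two independent iid samples, each of size $m$.

\subsubsection*{Kernel mean embeddings}
Let $k(x,x')=e^{-|x-x'|^2}$, with RKHS $\calH$ and canonical feature map $\phi$. For $t>0$, let $\calH_t$ be the RKHS of the power $k^t$. The Maximum Mean Discrepancy (MMD) norm of a signed measure $\xi$ is given by $\|\xi\|_{k^t}^2=\iint k^t\dd\xi\dd\xi$. It satisfies $|\int f\dd\xi|\le\|f\|_{\calH_t}\|\xi\|_{k^t}$ and $\E\|\hat p-p\|_{k^t}^2\le1/m$.

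The mean and auto-covariance embeddings of $p$ are $\mu_p=\int\phi\dd p$ and $\Sigma_p=\int\phi\otimes\phi\dd p$. Operators carry the Hilbert--Schmidt norm, so that
\[
\|\mu_p-\mu_{p'}\|=\|p-p'\|_k,\qquad \|\Sigma_p-\Sigma_{p'}\|=\|p-p'\|_{k^2}.
\]

We use the following standard facts. The kernel has the expansion
\begin{equation}\label{eqn:fock}
k^t(x,x')=e^{-t|x|^2}e^{-t|x'|^2}\sum_{j\ge0}\frac{(2t)^j}{j!}\big\langle x^{\otimes j},x'^{\otimes j}\big\rangle .
\end{equation}
The functions $(2^{|\nu|}/\nu!)^{1/2}x^\nu e^{-|x|^2}$, over multi-indices $\nu$, form an orthonormal basis of $\calH$~\cite{shs}. With $\hat f(\theta)=\int f(x)e^{-i\langle\theta,x\rangle}\dd x$, we have~\cite[theorem 10.12]{wendland}
\begin{equation}\label{eqn:fourier}
\|f\|_{\calH_t}^2=(2\pi)^{-d}(t/\pi)^{d/2}\int|\hat f(\theta)|^2e^{|\theta|^2/(4t)}\dd\theta .
\end{equation}
Finally, $\calH$ is dense in $C_0(\R^d)$, and the features of distinct points are linearly independent~\cite{sfl}.

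\section{Proposed Analysis}
For a joint law $\pi$, let $\calU=\int\phi(x)\otimes\phi(y)\dd\pi$ be its embedding. We study formulation~(5) in~\cite{nath} with all six hyper-parameters equal to $\delta$. Its population version is
\begin{equation}\label{eqn:pop}
\begin{array}{rl}
V_\delta=\inf\limits_{\pi,\,\calU_1,\,\calU_2}&\langle c,\calU\rangle\\
\textup{s.t.}&\|\calU_1\mu_p-\mu_q\|\le\delta,\quad \|\calU_2\mu_q-\mu_p\|\le\delta,\\[2pt]
&\|\calU-\Sigma_p\calU_1^\top\|\le\delta,\quad \|\calU-\calU_2\Sigma_q\|\le\delta,\\[2pt]
&\|\Sigma_{\pi_1}-\Sigma_p\|\le\delta,\quad\|\Sigma_{\pi_2}-\Sigma_q\|\le\delta.
\end{array}
\end{equation}
Here $\calU_1,\calU_2$ are bounded operators that play the role of conditional embeddings.

The kernelized estimator, (6) in~\cite{nath}, replaces $p,q$ by $\hat p,\hat q$. It restricts $\pi$ to pairs of sample points, and $\calU_1,\calU_2$ to operators between the spans of the sample features. We denote its value by $\hat V_\delta$. The two programs are analyzed separately, and no theorem of~\cite{nath} is used.

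\begin{assume}\label{ass:one}
Both domains are $\R^d$ with the Gaussian kernel $k$, and the cost satisfies $c\in\calH\otimes\calH$ and $\|c\|\le1$.
\end{assume}
This is the Gaussian case of assumptions 1--3 in~\cite{nath}, with the scale of the cost fixed. In particular, $|c|\le1$. Any other bandwidth, including one that depends on $d$, reduces to this case by rescaling the domain.

The quantities of interest are the worst-case approximation error and the worst-case risk,
\[
B(d,\delta)=\sup_{c,p,q}\big|V_\delta-\OT_c(p,q)\big|,\qquad
R(d,m,\delta)=\sup_{c,p,q}\E\big|\hat V_\delta-\OT_c(p,q)\big|.
\]
The suprema are over the costs in Assumption~\ref{ass:one} and all probability measures $p,q$ on $\R^d$.

\subsection{Re-formulation in terms of the Marginals}
Two lemmas remove the operators from the problem. The first serves the lower bounds.
\begin{lem}\label{lem:feas}
Suppose $\pi_1\ll p$, $\pi_2\ll q$, and $\|\pi_1-p\|_{k^t},\|\pi_2-q\|_{k^t}<\delta$ for $t=1,2$. Then $\pi$ is feasible in~(\ref{eqn:pop}). The same holds for the kernelized program, with $\hat p,\hat q$ in place of $p,q$.
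\end{lem}
\begin{proof}
Let $\Phi(x)=\frac{\mathrm d\pi_1}{\mathrm dp}(x)\,\E_\pi[\phi(Y)\mid X=x]$. Then $\int\phi\otimes\Phi\dd p=\calU$ and $\int\Phi\dd p=\mu_{\pi_2}$. Since $\calH$ is dense in $L^1(p)$, there are finite-rank operators $\calU_1$ with $\calU_1\phi(\cdot)$ arbitrarily close to $\Phi$ in $L^1(p;\calH)$. For these, $\Sigma_p\calU_1^\top$ is arbitrarily close to $\calU$, and $\calU_1\mu_p$ to $\mu_{\pi_2}$. In the kernelized program, linear independence lets us set $\calU_1\phi(x)=\Phi(x)$ at every sample point. The choice of $\calU_2$ is symmetric.
\end{proof}
In particular, $V_\delta\le\OT_c(p,q)$ and $\hat V_\delta\le\OT_c(\hat p,\hat q)$.

For the upper bounds, call $F$ a \emph{potential} if $F(x)=h(A\phi(x))$, where $A$ maps $\calH$ into a Hilbert space, $\|A\|\le1$, and $h$ is 1-Lipschitz with $h(0)=0$. Let $\calW(p,p')$ be the supremum of $\int F\dd(p-p')$ over all potentials. Note that $\calW\le2$.
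\begin{lem}\label{lem:dual}
If $\|c\|\le1$, then $|\OT_c(p,q)-\OT_c(p',q')|\le\calW(p,p')+\calW(q,q')$.
\end{lem}
\begin{proof}
Write $c(x,y)=\langle A\phi(x),\phi(y)\rangle$ with $\|A\|\le1$. By Kantorovich duality, $\OT_c(p,q)$ is the supremum of $\int h_g(A\phi)\dd p+\int g\dd q$ over bounded continuous $g$, where $h_g(v)=\inf_y\{\langle v,\phi(y)\rangle-g(y)\}$. Each $h_g$ is 1-Lipschitz, so replacing $p$ by $p'$ changes the value by at most $\calW(p,p')$. The second marginal is handled in the same way.
\end{proof}

\subsection{Approximation Error of the Learning Formulation}
For $0<\delta\le1/e$, let $\ell=\log(1/\delta)$ and
\[
\Psi(d,\delta)=\min\left\{1,\ \sqrt{\frac{\min\{d,\sqrt\ell\}+\log d}{\ell}}\right\}.
\]
This is non-decreasing in $\delta$. It also satisfies $\Psi(d,\delta)\ge\ell^{-1/2}$ and $\Psi(d,\delta^2)\ge\Psi(d,\delta)/\sqrt2$. Our main result is the following.

\begin{thm}\label{thm:approx}
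Under Assumption~\ref{ass:one}, $B(d,\delta)\asymp\Psi(d,\delta)$ for all $d\ge1$ and $0<\delta\le1/e$.
\end{thm}

The regimes are summarized below.
\begin{center}
\begin{tabular}{lcccc}
\toprule
Dimension & $d\le\sqrt\ell$ & $\sqrt\ell\le d\le e^{\sqrt\ell}$ & $e^{\sqrt\ell}\le d\le1/\delta$ & $d\ge1/\delta$\\
\midrule
Order of $B(d,\delta)$ & $\sqrt{d/\ell}$ & $\ell^{-1/4}$ & $\sqrt{(\log d)/\ell}$ & $1$\\
\bottomrule
\end{tabular}
\end{center}
Equivalently, for $\epsilon$ below a universal constant, the largest tolerance that guarantees error $\epsilon$ satisfies
\begin{equation}\label{eqn:invert}
\log(1/\delta)\asymp\epsilon^{-2}\big(\min\{d,\epsilon^{-2}\}+\log d\big).
\end{equation}

The upper bound is proved in Appendix~\ref{app:upper}, through the inequality
\begin{equation}\label{eqn:modulus}
\|p-p'\|_{k^2}\le\delta\quad\Longrightarrow\quad\calW(p,p')\lesssim\Psi(d,\delta).
\end{equation}
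The idea is that, up to an error $\epsilon$, a potential depends only on the projection of $x$ onto a subspace of dimension $\epsilon^{-2}$ and on the distance from $x$ to that subspace. These two arguments account for the two terms in~(\ref{eqn:invert}).

Appendix~\ref{app:lower} gives one example for each term. The first hides a change in the law of $|x|$ by spreading the mass over all directions. The second hides a binary code in the high frequencies of a product measure.

Theorem~\ref{thm:approx} also describes the learned embedding. By Lemma~\ref{lem:dual} and~(\ref{eqn:modulus}), a feasible $\calU$ satisfies $\langle c',\calU\rangle\ge\OT_{c'}(p,q)-C\Psi$ for every $c'$ of unit norm. The embeddings of exact couplings form a convex set, so $\calU$ is within $C\Psi$ of this set. In the two examples, every near-minimizer is at distance $\gtrsim\Psi$ from the embedding of \emph{every} exact coupling.

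\subsection{Statistical Analysis of the Kernelized Estimator}
The empirical embeddings fluctuate at the scale $m^{-1/2}$. This is therefore the order of tolerance needed, in general, for the true marginals to satisfy the constraints. From that level upward, the approximation error determines the risk.

\begin{thm}\label{thm:above}
Under Assumption~\ref{ass:one}, there is a universal $m_0$ such that $R(d,m,\delta)\asymp\Psi(d,\delta)$ for all $d\ge1$, $m\ge m_0$ and $m^{-1/2}\le\delta\le1/e$.
\end{thm}
The proof is in Appendix~\ref{app:above}. With $\delta=m^{-1/2}$, the logarithm of the sample complexity has the order given in~(\ref{eqn:invert}).

One may also choose a tolerance below the noise level. Here the finite support of the estimator becomes useful.

\begin{thm}\label{thm:below}
Under Assumption~\ref{ass:one}, there is a universal $\tau_0\in(0,1/e)$ such that, for all $d\ge1$, $m\ge2$ and $0<\tau\le\tau_0$,
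\[
R(d,m,\tau/\sqrt m)\lesssim\big(\log(1/\tau)\big)^{-1/4}+(\log m)^{-1/2}.
\]
If in addition $\tau\ge m^{-1/20}$ and $d\ge m$, then $R(d,m,\tau/\sqrt m)\asymp(\log(1/\tau))^{-1/4}$. For any positive sequence $\delta_m$, we have $\sup_dR(d,m,\delta_m)\to0$ if and only if $\delta_m\sqrt m\to0$.
\end{thm}
The proof is in Appendix~\ref{app:below}. The upper bound relies on the auto-covariance constraints, which are particular to the formulation in~\cite{nath}. On $m$ points they involve operators of rank at most $m$, so they also bound a trace norm. The trace norm detects the radial changes that the Hilbert--Schmidt norm misses.

\subsection{Some Variants}\label{sec:variants}
\textbf{Tikhonov form}: Replace the constraints in~(\ref{eqn:pop}) by $\lambda$ times the sum of the six norms. For $\lambda$ above a universal constant, the worst-case approximation error is $\asymp\Psi(d,1/\lambda)$. Indeed, the value is at most $\OT_c(p,q)\le1$. Near-minimizers therefore have all six norms below $3/\lambda$, which gives the upper bound. The value is also at most $V_{\lambda^{-2}}+6/\lambda$, which gives the lower bound. So the weights, which enter the constant in theorem~2 of~\cite{nath}, must be at least $d^{\Omega(1/\epsilon^2)}$.

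\textbf{No regularization}: By Lemma~\ref{lem:dual} and~(\ref{eqn:plug}) below, the discrete OT value $\OT_c(\hat p,\hat q)$ has risk $\lesssim(\log m)^{-1/2}$ in every dimension. The growth with $d$ in Theorem~\ref{thm:above} is thus caused by the regularization.

\textbf{Laplace kernel}: If $e^{-|x-x'|}$ replaces $k$, both in the constraints and in the class of costs, then the approximation error is $\lesssim\ell^{-1/2}$ in every dimension. This is proved at the end of Appendix~\ref{app:moment}.

\section{Related Work}
The closest work after~\cite{nath} is~\cite{manupriya}, on unbalanced OT with MMD penalties. It bounds the estimation error by $O(\lambda/\sqrt m)$. For metric costs it also shows convergence to OT as $\lambda\to\infty$, without a rate. Kernel estimators with fast rates are constructed in~\cite{vacher} under smoothness assumptions on the marginals. We make no such assumption.

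The control of Wasserstein distances by MMD is studied in~\cite{vayer}. There, a H\"older inequality over all measures on a ball is shown to need an exponent of at most $2/d$, and positive results are proved for restricted classes of measures. This obstruction does not apply to $\calW$, for which empirical measures converge at a dimension-free rate. Logarithmic rates of this kind, for empirical measures on ellipsoids, appear in~\cite{lei}. For fixed $d$, the order $\ell^{-1/2}$ is the one familiar from Gaussian deconvolution~\cite{nguyen}, and smoothing by a band-limited density is the standard technique there. Those bounds have dimension-dependent constants, and do not show the regimes in Theorem~\ref{thm:approx}.

It is known that Gaussian MMD loses power in high dimension~\cite{reddi}, and that it detects only low-order moments from polynomially many samples~\cite{yan}. This is so although the kernel is characteristic even on a Hilbert space~\cite{ziegel}. Our radial example uses this mechanism. What we add is the exact exponent, and the proof that this example and the code example together are the worst case.

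Several other tools are borrowed. Obtaining hard pairs of measures from best approximation follows~\cite{lns}. Blaschke products were used for derivative bounds on exponential sums in~\cite{newman}. The choice of subspace is an energy increment argument as in~\cite{frieze}. Combining a code with shifted integer lattices is Construction~A of~\cite{conway}. Claim~\ref{clm:moment} is a Hilbert space analogue of the bounds from moments to Wasserstein distance in~\cite{kong}.

\section{Conclusions}
With the Gaussian kernel, the dimension-free convergence of the marginal embeddings does not lead to dimension-free OT. The dimension returns through the approximation error. When the tolerance is at the noise level, it costs a factor $d^{\Theta(1/\epsilon^2)}$ in the sample size. It can be removed by making the tolerance negligible or by changing the kernel.

Our lower bounds concern this formulation and are not minimax bounds over all estimators. We do not cover data-dependent bandwidths, or the additional sign constraints that~\cite{nath} imposes in practice. The code example has unbounded support, so the regimes may differ for marginals in a fixed ball. The restriction $\tau\ge m^{-1/20}$ in Theorem~\ref{thm:below} has not been optimized.

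\appendix
\section{Proof for the upper bound in Theorem~\ref{thm:approx}}\label{app:upper}
In all the appendices, $\zeta$ is a random variable with density $\kappa(z)\propto(\sin(z/6)/z)^6$. This density is even, $\kappa(0)>0$, $\E\zeta^4<\infty$, and $\hat\kappa$ vanishes outside $[-1,1]$. Bernstein's inequality for band-limited functions gives $\|\kappa^{(j)}\|_{L^1}\le1$ for all $j$.

\begin{clm}\label{clm:smooth}
Let $1\le D\le L$ and let $h(A\phi)$ be a potential on $\R^D$. Let $Z\in\R^D$ have independent coordinates distributed as $\zeta/\sqrt L$, and put $a=\E e^{-|Z|^2}$. Then $a\gtrsim1$, and the function $S(u)=\E\,h\big(a^{-1}A\phi(u+Z)\big)$ satisfies
\[
\|S-h(A\phi)\|_\infty\lesssim L^{-1/2},\qquad\|S\|_{\calH_2}\le e^{CDL}.
\]
\end{clm}
\begin{proof}
Jensen's inequality gives $a\ge e^{-\E\zeta^2}$. We first show that
\begin{equation}\label{eqn:weak}
\E\big(a^{-1}f(u+Z)-f(u)\big)^2\lesssim\|f\|_\calH^2/L\qquad\text{for all }f\in\calH,\ u\in\R^D.
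\end{equation}
By translation invariance we may take $u=0$. Expand $f$ in the orthonormal basis. For $I\subseteq\{1,\dots,D\}$, let $f_I$ collect the terms with $\nu\ne0$ whose odd entries are exactly those in $I$. Then $f(z)=f(0)e^{-|z|^2}+\sum_If_I(z)$. The variables $f_I(Z)$ are orthogonal in $L^2$, since the law of $Z$ is invariant under sign changes of its coordinates.

The squares of the basis functions at $z$ are the joint probabilities of independent Poisson variables $\nu_i$ with means $2z_i^2$. A term of $f_I$ has $\nu_i\ge1$ for each $i\in I$, and a term of $f_\emptyset$ has $\nu_i\ge2$ for some $i$. By Cauchy--Schwarz,
\[
f_I(z)^2\le2z_i^2\,\|f_I\|_\calH^2\quad(i\in I),\qquad f_\emptyset(z)^2\le2\sum_iz_i^4\,\|f_\emptyset\|_\calH^2 .
\]
Now $\E Z_1^2\lesssim1/L$ and $D\,\E Z_1^4\lesssim1/L$. Hence $\E(\sum_If_I(Z))^2\lesssim\|f\|_\calH^2/L$. Also, $\operatorname{Var}(e^{-|Z|^2})\le\operatorname{Var}(|Z|^2)\lesssim1/L$. Since $f(Z)-af(0)=\sum_If_I(Z)+f(0)(e^{-|Z|^2}-a)$, we obtain~(\ref{eqn:weak}).

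Apply~(\ref{eqn:weak}) to $f=A^\top e_j$, for an orthonormal basis $(e_j)$, and sum over $j$. This gives $\E\|a^{-1}A\phi(u+Z)-A\phi(u)\|^2\lesssim1/L$, which proves the first bound.

By~(\ref{eqn:fourier}), $\|f\|_{L^2}^2\le\pi^{D/2}\|f\|_\calH^2$. Summing in the same way, $\|h(a^{-1}A\phi)\|_{L^2}^2\le a^{-2}\pi^{D/2}$. The convolution $S$ obeys the same $L^2$ bound, and $\hat S$ vanishes outside $[-\sqrt L,\sqrt L]^D$. So~(\ref{eqn:fourier}) gives $\|S\|_{\calH_2}^2\le a^{-2}2^{D/2}e^{DL/8}$.
\end{proof}

\begin{clm}\label{clm:approx}
For every potential $F$ on $\R^d$ and every integer $L\ge1$, there is $f\in\calH_2$ with
\[
\|F-f\|_\infty\lesssim L^{-1/2},\qquad\|f\|_{\calH_2}\le\exp\big(CL(\min\{d,L\}+\log d)\big).
\]
\end{clm}
\begin{proof}
For $d\le L$ this is Claim~\ref{clm:smooth}. Let $d>L$ and $F=h(A\phi)$.

\emph{Choosing a subspace.} For a subspace $\calV\subseteq\R^d$, let $\Pi_\calV$ be the orthogonal projection onto the closed span of $\{\phi(v):v\in\calV\}$. Start with any line $\calV$. While some $x$ has $\|A(\phi(x)-\Pi_\calV\phi(x))\|>L^{-1/2}$, replace $\calV$ by $\calV+\R x$.

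The vector $\phi(x)-\Pi_\calV\phi(x)$ has norm at most one, is orthogonal to the old span, and lies in the new span. So each step increases $\|A\Pi_\calV\|^2$ by more than $1/L$. As $\|A\|\le1$, the process stops with $\dim\calV\le L$.

Write $x=(u,z)\in\calV\oplus\calV^\perp$. Taking inner products with $\phi(v)$ for $v\in\calV$ shows that $\Pi_\calV\phi(x)=e^{-|z|^2}\phi(u)$. Hence $F(x)$ is within $L^{-1/2}$ of $h(e^{-|z|^2}A\phi(u))$.

\emph{Smoothing.} For $\rho\in\R$, apply Claim~\ref{clm:smooth} on $\calV$ with the operator $e^{-\rho^2}A\Pi_\calV$. It yields
\[
S(u,\rho)=\E\,h\big(e^{-\rho^2}a^{-1}A\phi(u+Z)\big),\qquad |S(u,|z|)-F(x)|\lesssim L^{-1/2},\qquad\|S(\cdot,\rho)\|_{\calH_2}\le e^{CL^2}.
\]
The function $S$ is even and $C$-Lipschitz in $\rho$, and $|S|\lesssim e^{-\rho^2}$. Let $\bar S(u,\rho)=\E S(u,\rho+\zeta/\sqrt L)$. Then $\bar S$ is even in $\rho$ and $|\bar S-S|\lesssim L^{-1/2}$. Differentiating the density of $\zeta/\sqrt L$ gives
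\[
|\partial_\rho^j\bar S|\lesssim L^{j/2},\qquad\|\partial_\rho^j\bar S(\cdot,0)\|_{\calH_2}\le L^{j/2}e^{CL^2}\qquad(j\ge0).
\]

\emph{Bounding the degree in the radius.} Put $J=2L$ and
\[
T(u,\rho)=\sum_{j<J}\partial_\rho^{2j}\bar S(u,0)\frac{\rho^{2j}}{(2j)!},\qquad\chi(\rho)=e^{-2\rho^2}\sum_{i<L}\frac{(2\rho^2)^i}{i!}.
\]
We have $\chi\le2^Le^{-\rho^2}$. Markov's inequality for a Poisson variable gives $0\le1-\chi\le2\rho^2/L$. By Taylor's theorem and $e^{-\rho^2}\rho^{2J}\le J!$,
\[
\chi\,|T-\bar S|\lesssim2^Le^{-\rho^2}\frac{L^J\rho^{2J}}{(2J)!}\le2^L\frac{L^JJ!}{(2J)!}\le2^L(L/J)^J=2^{-L}.
\]
Further, $|\chi\bar S-S|\le|\bar S-S|+(1-\chi)|S|\lesssim L^{-1/2}$. So $f(x)=\chi(|z|)T(u,|z|)$ satisfies $\|F-f\|_\infty\lesssim L^{-1/2}$.

The space $\calH_2$ on $\R^d$ is the tensor product of those on $\calV$ and $\calV^\perp$. Since $|z|^{2i}=\langle\mathrm{Id}^{\otimes i},z^{\otimes2i}\rangle$, the expansion~(\ref{eqn:fock}) shows that $|z|^{2i}e^{-2|z|^2}$ has squared norm at most $(2i)!\,d^i$. The function $f$ is a sum of $2L^2$ tensor products, in which only exponents $i<3L$ occur. Therefore
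\[
\|f\|_{\calH_2}\le4L^2\cdot L^{2L}e^{CL^2}\cdot\big((6L)!\,d^{3L}\big)^{1/2}\le e^{C'(L^2+L\log d)}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of~(\ref{eqn:modulus}) and of the upper bound]
Let $C\ge1$ be the constant in Claim~\ref{clm:approx}. Take the largest integer $L\ge1$ with $CL(\min\{d,L\}+\log d)\le\ell/2$. If there is none, then $\Psi\gtrsim1$ and~(\ref{eqn:modulus}) is trivial. Otherwise $\min\{d,L\}^2\le\ell$, so maximality gives $\ell\lesssim L(\min\{d,\sqrt\ell\}+\log d)$. By Claim~\ref{clm:approx},
\[
\calW(p,p')\lesssim L^{-1/2}+\delta e^{\ell/2}\lesssim\Psi(d,\delta).
\]
A feasible $\pi$ has $\|\pi_1-p\|_{k^2},\|\pi_2-q\|_{k^2}\le\delta$. Lemma~\ref{lem:dual} then gives $\int c\dd\pi\ge\OT_c(\pi_1,\pi_2)\ge\OT_c(p,q)-C\Psi(d,\delta)$. Together with $V_\delta\le\OT_c(p,q)$, this proves the upper bound.
\end{proof}

\section{Proof for the lower bound in Theorem~\ref{thm:approx}}\label{app:lower}
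Call $(c,p,p',q)$ a \emph{$\delta$-instance with gap $\gamma$} if $\|c\|\le1$, the target $q$ is supported on at most $2^{\sqrt\ell}$ points, and
\[
p'\le2p,\qquad\|p-p'\|_{k^t}\le\delta^2\ \ (t=1,2),\qquad\OT_c(p,q)-\OT_c(p',q)\ge\gamma.
\]
By Lemma~\ref{lem:feas}, an optimal plan for $(p',q)$ is then feasible in~(\ref{eqn:pop}). So $B(d,\delta)\ge\gamma$. We construct instances with $\gamma\gtrsim\Psi(d,\delta)$ for all $\delta$ up to a universal $\delta_0$. Larger tolerances follow because $B$ is non-decreasing in $\delta$.

\subsubsection*{The radial example}
Let $\calE_J$ be the real span of $1$, $s^ie^{-s}$ and $s^ie^{-2s}$ for $0\le i<J$, with the supremum norm on $[0,\infty)$. This space is invariant under translation.

\begin{clm}\label{clm:bern}
For $g\in\calE_J$ and $s\ge2$, we have $|g'(s)|\lesssim\sqrt J\,\|g\|_\infty$.
\end{clm}
\begin{proof}
We may take $s=2$ and $\|g\|_\infty\le1$. The Laplace transform $G$ of $g$ is rational, vanishes at infinity, and has $|G|\le1$ on $\Re z=1$. Its poles are among a list of $2J+1$ points $\omega$: the point $0$ once, and the points $-1,-2$ each $J$ times. The function $G(z)\prod_\omega\frac{z-\omega}{z-2+\omega}$ is analytic on $\Re z\le1$, and is bounded there by one by the maximum principle. With $x=\Re z\le1$, this gives
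\[
|G(z)|\le\prod_\omega\Big(1+\frac{4(1-\omega)(1-x)}{|z-\omega|^2}\Big)^{1/2}\le\exp\Big(\sum_\omega\frac{6(1-x)}{|z-\omega|^2}\Big).
\]
Let $r=9\sqrt J$, and let $\Gamma$ be the boundary of the half-disc $\{|z-1|\le r,\ \Re z\le1\}$. On its arc, $|z-\omega|\ge r/2$. Hence $|G(z)|\le e^{1-x}$ on all of $\Gamma$. By residues, $g(s)=\frac1{2\pi i}\oint_\Gamma G(z)e^{zs}\dd z$ for every complex $s$. Therefore
\[
|g(s)|\le e^3r\,e^{r|\Im s|}\qquad\text{for }1\le\Re s\le3.
\]

It remains to remove the factor $r$. On the upper half of the unit disc, $|g(2+w)e^{irw}|$ is at most $1$ on the diameter and at most $e^3r$ on the arc. The harmonic measure of the arc at $w$ is $\frac2\pi\arg\frac{1+w}{1-w}\le2|w|$. By the two-constants theorem, $|g(2+w)|\le e\,(e^3r)^{2/r}\lesssim1$ for $|w|\le1/r$ in the upper half-plane. Conjugation covers the lower half-plane. Cauchy's estimate now gives $|g'(2)|\lesssim r$.
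\end{proof}

\begin{clm}\label{clm:radial}
If $\delta\le\delta_0$ and $\log d\ge\sqrt\ell$, then there is a $\delta$-instance on $\R^d$ with cost $c=-e^{-|x|^2-|y|^2}$ and gap $\gtrsim\min\{1,\sqrt{(\log d)/\ell}\}$.
\end{clm}
\begin{proof}
\emph{A kink is hard to approximate.} Let $F(s)=(e^{-s}-e^{-3})_+$, $g\in\calE_J$ and $\Delta=\|F-g\|_\infty$. For $0<h\le1$, the function $g(\cdot+h)-g$ lies in $\calE_J$ and has norm at most $h+2\Delta$. By Claim~\ref{clm:bern},
\[
|g(3+h)-2g(3)+g(3-h)|\le C\sqrt J\,h(h+2\Delta).
\]
The same second difference of $F$ is at least $e^{-3}h$, and the two differ by at most $4\Delta$. Choosing $h$ with $C\sqrt J\,h=e^{-3}/2$ gives $\Delta\gtrsim J^{-1/2}$.

Since $\calE_J$ is finite-dimensional, the distance from $F$ to $\calE_J$ in $C[0,S]$ tends to the distance on $[0,\infty)$ as $S\to\infty$. Fix a large $S$. The Hahn--Banach theorem gives a signed measure $\xi$ on $[0,S]$, of total variation two, that annihilates $\calE_J$ and has $\int F\dd\xi\gtrsim J^{-1/2}$. As $1\in\calE_J$, its positive and negative parts $\xi_\pm$ are probability measures.

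Let $\Theta$ be uniform on the unit sphere of $\R^d$. Let $p_\pm$ be the law of $\sqrt s\,\Theta$, where $s\sim\xi_\pm$ is independent of $\Theta$. Set $p'=p_+$ and $p=(p_++p_-)/2$.

\emph{The embeddings are close.} By~(\ref{eqn:fock}), with an independent copy $\Theta'$,
\[
\|p_+-p_-\|_{k^t}^2=\sum_{j\ge0}\frac{(2t)^j}{j!}\Big(\int s^{j/2}e^{-ts}\dd\xi\Big)^2\,\E\langle\Theta,\Theta'\rangle^j .
\]
The odd terms vanish. For $t=1,2$, so do the even terms with $j<2J$. In the remaining terms,
\[
\E\langle\Theta,\Theta'\rangle^j\le\E\langle\Theta,\Theta'\rangle^{2J}\le(2J-1)!!/d^J\le(J/d)^J.
\]
Without this factor, the series is the squared MMD between the two laws of $\sqrt s$ on $\R$, which is at most two. Thus $\|p-p'\|_{k^t}^2\le(J/d)^J$. Take $J=\lceil8\ell/\log d\rceil$. For small $\delta_0$ we have $J\le9\sqrt\ell\le\sqrt d$, and so $(J/d)^J\le d^{-J/2}\le\delta^4$.

\emph{The values are far apart.} The cost is $-\phi(0)\otimes\phi(0)$, which has norm one. Let $w=p_+(|x|^2<3)$. Let $q$ put mass $w$ at $0$ and mass $1-w$ at a point with $e^{-|y|^2}=1/2$. For any coupling with target $q$,
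\[
-2\,\E c(X,Y)=\E e^{-|X|^2}+\E\big[e^{-|X|^2}1_{Y=0}\big]\le\E e^{-|X|^2}+e^{-3}w+\E F(|X|^2).
\]
For the source $p'$, equality is attained by taking $Y=0$ exactly when $|X|^2<3$. The term $\E e^{-|X|^2}$ is the same under $p$ and $p'$. So the gap is at least $\frac14\int F\dd\xi\gtrsim J^{-1/2}$.
\end{proof}

\subsubsection*{The code example}
\begin{clm}\label{clm:code}
There is a universal $\beta\in(0,1)$ such that, for every integer $1\le D\le\beta\sqrt\ell$, there is a $\delta$-instance on $\R^D$ with gap $\gtrsim\sqrt{D/\ell}$.
\end{clm}
\begin{proof}
\emph{One coordinate.} For $0<x_0<1/2$, let $P_0$ put mass $\kappa(x_0+j)$ at $x_0+j$ for each integer $j$. By Poisson summation,
\[
\hat P_0(\theta)=\sum_{n\in\mathbb Z}\hat\kappa(\theta+2\pi n)e^{2\pi inx_0}=\hat\kappa(\theta)\qquad\text{for }|\theta|\le5.
\]
So $P_0$ is a probability measure, and $\hat P_0$ is even on $[-5,5]$. It has a finite fourth moment, and its atoms have modulus at least $x_0$. As $x_0\to0$, the mean sign $b=\int\sign\dd P_0$ tends to $\kappa(0)>0$. Fix $x_0$ with $b>0$.

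\emph{The code.} Fix $\alpha\in(0,1/2)$ whose binary entropy, in nats, is at most $b^2/8$, and let $r=\lfloor\alpha D\rfloor$. We use the Gilbert--Varshamov argument. Take a maximal linear code in $\mathbb F_2^D$ with no non-zero word of weight at most $r$. By maximality, the balls of radius $r$ around its words cover $\mathbb F_2^D$. Write its dual as $\calC\subseteq\{\pm1\}^D$. Then $|\calC|\le\sum_{i\le r}\binom Di\le e^{b^2D/8}$, and any $r$ coordinates of a uniform element of $\calC$ are independent uniform signs.

Let $\eta^2=\alpha D/(4\ell)$, and let $T_1,\dots,T_D$ be independent with law $P_0$. Put $X=\eta(W_1T_1,\dots,W_DT_D)$, where $W$ is an independent sign vector. Let $p_0$ be the law of $X$ when $W$ is uniform on $\calC$, and $p'$ its law when $W$ is uniform on $\{\pm1\}^D$. Set $p=(p_0+p')/2$.

The vector $(|X_i|)_i$ has the same law under all three measures. Since $D\eta^2\le\beta^2$, we can fix $\beta$ so small that
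\begin{equation}\label{eqn:small}
\E|X|^2\le\min\{b/16,\ 1/2000\}.
\end{equation}

\emph{The embeddings are close.} The Fourier transform of the law of $X$ is $\E\prod_i\hat P_0(\eta W_i\theta_i)$. The $i$-th factor depends on $W_i$ only if $|\theta_i|>5/\eta$. If $|\theta|^2\le25\alpha D/\eta^2$, there are at most $r$ such indices, and hence $\hat p_0(\theta)=\hat p'(\theta)$.

Now $\|p-p'\|_{k^t}^2=\frac14\E|\hat p_0(\theta)-\hat p'(\theta)|^2$ with $\theta\sim N(0,2t\,\mathrm{Id})$. For $t\le2$, using $\E e^{\chi_D^2/4}=2^{D/2}$, we get
\[
\|p-p'\|_{k^t}^2\le\Pr\big(4\chi_D^2>100\ell\big)\le2^{D/2}e^{-25\ell/4}\le\delta^4 .
\]

\emph{The values are far apart.} The functions $\psi_i(x)=\sqrt2\,x_ie^{-|x|^2}$ are orthonormal in $\calH$. So $c=-D^{-1/2}\sum_{i\le D}\psi_i\otimes\psi_i$ has norm one. Let $q$ be the law of $\sigma/\sqrt D$, with $\sigma$ uniform on $\{\pm1\}^D$. Then
\begin{equation}\label{eqn:codecost}
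c\big(x,\sigma/\sqrt D\big)=-\frac{2e^{-|x|^2}}{eD}\sum_ix_i\sigma_i
=-\frac{2e^{-|x|^2}}{eD}\sum_i|x_i|\big(1-2\cdot1_{\sign x_i\ne\sigma_i}\big).
\end{equation}
Under $p'$ the vector $\sign X$ is uniform, so all mismatches can be avoided.

Under $p$ they cannot. Let $M(\sigma)=\max_{w\in\calC}\langle w,\sigma\rangle$. For uniform $\sigma$, the sub-Gaussian maximal inequality gives $\E M(\sigma)\le\sqrt{2D\log|\calC|}\le bD/2$. Under $p_0$, we have $\E M(\sign X)\ge\E\langle W,\sign X\rangle=bD$. So under $p$, $\E M(\sign X)-\E M(\sigma)\ge bD/4$. Changing one sign changes $M$ by at most two. Thus every coupling of $p$ and $q$ has at least $bD/8$ mismatches on average.

Finally, use $|X_i|\ge\eta x_0$, $e^{-|X|^2}\ge1-|X|^2$ and~(\ref{eqn:small}) in~(\ref{eqn:codecost}). The gap is at least
\[
\frac{4\eta x_0}e\Big(\frac b8-\E|X|^2\Big)\ge\frac{\eta x_0b}{4e}\gtrsim\sqrt{D/\ell}.\qedhere
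\]
\end{proof}

If $\log d\ge\sqrt\ell$, then Claim~\ref{clm:radial} gives a gap $\gtrsim\Psi(d,\delta)$. Otherwise $\log d\le\min\{d,\sqrt\ell\}$. We then apply Claim~\ref{clm:code} with $D=\min\{d,\lfloor\beta\sqrt\ell\rfloor\}$, which is positive for small $\delta_0$, and view $\R^D$ as a subspace of $\R^d$. The gap is again $\gtrsim\Psi(d,\delta)$. This completes the proof of Theorem~\ref{thm:approx}.\qed

\section{A dimension-free bound from higher powers of the kernel}\label{app:moment}
The next claim holds for any kernel with $k(x,x)\le1$, with $\calW$ defined through its feature map.

\begin{clm}\label{clm:moment}
There is a universal integer $K$ with the following property. If $L\ge1$ is an integer and $\|p-p'\|_{k^j}\le e^{-KL}$ for $j=1,\dots,KL$, then $\calW(p,p')\lesssim L^{-1/2}$.
\end{clm}
\begin{proof}
Let $h(A\phi)$ be a potential. Let $a_1\ge a_2\ge\cdots$ be the singular values of $A$, with right singular vectors $e_i$. Since $a_{L+1}\le L^{-1/2}$, we may replace $A\phi(x)$ by $Y(x)=(a_i\langle e_i,\phi(x)\rangle)_{i\le L}\in\R^L$, at a cost of $2L^{-1/2}$. By Cauchy--Schwarz, $\|Y\|_{\ell^1}\le1$. We may therefore also truncate $h$ to take values in $[-1,1]$.

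Let $Z\in\R^L$ have independent coordinates distributed as $\zeta/L$, so that $\E|Z|\lesssim L^{-1/2}$. Let $f,f'$ be the densities of $Y+Z$ under $p,p'$. It suffices to show that $|\int h(f-f')|\lesssim1/L$.

The Fourier transforms of $f,f'$ vanish outside $[-L,L]^L$. For $\theta$ in this cube, $\langle\theta,Y(x)\rangle=\langle v,\phi(x)\rangle$ with $\|v\|\le L$. Expanding the exponential,
\[
|\hat f(\theta)-\hat f'(\theta)|\le\sum_{j\ge1}\frac{L^j}{j!}\|p-p'\|_{k^j}\le e^{L-KL}+2e^{eL-KL}\le3e^{(3-K)L}.
\]
Hence $\|f-f'\|_\infty\le3(L/\pi)^Le^{(3-K)L}$.

The $\ell^1$ ball of radius $r=2+\E|\zeta|$ has volume $(2r)^L/L!\le(2er/L)^L$. For large $K$, this ball contributes at most $3e^{-L}$ to $\int|f-f'|$. By Chebyshev's inequality for $\|Z\|_{\ell^1}$, each density has mass $\lesssim1/L$ outside the ball.
\end{proof}

For large $m$, take $L=\lfloor(\log m)/(8K)\rfloor$. By Markov's inequality, the hypothesis holds for $(\hat p,p)$ outside an event of probability at most $KLm^{-3/4}$. So, for all $m\ge2$,
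\begin{equation}\label{eqn:plug}
\E\,\calW(\hat p,p)\lesssim(\log m)^{-1/2}.
\end{equation}

We also deduce the bound for the Laplace kernel in section~\ref{sec:variants}. Its $j$-th power is $\int e^{-t|x-x'|^2}w_j(t)\dd t$, where $w_j(t)=\frac j{2\sqrt\pi}t^{-3/2}e^{-j^2/(4t)}$. Let $g(t)\in[0,2]$ be the squared MMD between $p$ and $p'$ for the kernel $e^{-t|x-x'|^2}$. The auto-covariance constraint says that $\int gw_2\le\delta^2$. We have $w_j/w_2\le je^{3/(4t)}$ and $\int e^{15/(16t)}w_2<\infty$. H\"older's inequality gives
\[
\int gw_j\lesssim j\Big(\int g^5w_2\Big)^{1/5}\lesssim j\,\delta^{2/5}.
\]
For small $\delta$, Claim~\ref{clm:moment} thus applies with $L\asymp\ell$. Lemmas~\ref{lem:feas} and~\ref{lem:dual} hold unchanged for this kernel, and the bound follows.

\section{Proof for Theorem~\ref{thm:above}}\label{app:above}
\begin{proof}
By Lemma~\ref{lem:dual} and~(\ref{eqn:modulus}), $0\le\OT_c(\hat p,\hat q)-\hat V_\delta\lesssim\Psi(d,\delta)$ for every sample. Since $\delta\ge m^{-1/2}$, we have $\Psi(d,\delta)\ge(\log m)^{-1/2}$. The upper bound follows from~(\ref{eqn:plug}).

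For the lower bound we show that $\hat V_\delta$ is too small with probability at least $1/2$. As $\hat V_\delta$ is non-increasing in $\delta$, we may take $m_0\ge\delta_0^{-2}$ and assume $\delta\le\delta_0$. Take a $\delta$-instance with gap $\gamma\gtrsim\Psi(d,\delta)$. Its target has at most $2^{\sqrt\ell}\le\sqrt m$ atoms.

Keep each source sample $x_i$ independently with probability $\frac12\frac{\mathrm dp'}{\mathrm dp}(x_i)$. Outside an event of probability $O(1/m)$, at least $m/4$ points are kept. Given their number, the kept points are iid from $p'$. Let $\tilde p$ be their empirical measure.

For a large universal $K_0$, the following hold together with probability at least $1/2$:
\begin{gather*}
\|\tilde p-\hat p\|_{k^t}\le K_0\delta\quad(t=1,2),\\
\OT_c(\hat p,\hat q)\le\OT_c(p,q)+K_0m^{-1/4},\qquad\OT_c(\tilde p,\hat q)\le\OT_c(p',q)+K_0m^{-1/4}.
\end{gather*}
The first line follows from Markov's inequality and the triangle inequality through $p'$ and $p$. For the second line, give each source point a partner drawn from an optimal population plan. The empirical cost of these pairs has mean error $O(m^{-1/2})$. The empirical law of the partners is at mean total variation distance $O(m^{-1/4})$ from $\hat q$, because $q$ has at most $\sqrt m$ atoms. As $|c|\le1$, correcting this marginal costs $O(m^{-1/4})$ on average. Markov's inequality applies again.

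On this event, mix optimal plans for $(\hat p,\hat q)$ and $(\tilde p,\hat q)$, with weight $1/(2K_0)$ on the second. The mixture is feasible by Lemma~\ref{lem:feas}. Hence
\[
\hat V_\delta\le\OT_c(p,q)-\gamma/(2K_0)+K_0m^{-1/4}.
\]
Since $\gamma\gtrsim(\log m)^{-1/2}$, the last term is negligible when $m_0$ is large.
\end{proof}

\section{Proof for Theorem~\ref{thm:below}}\label{app:below}
\begin{proof}[Proof of the upper bound]
Let $\pi$ be feasible for the kernelized program with $\delta=\tau/\sqrt m$, and put $\xi=\pi_1-\hat p$. The operator $\Sigma_\xi=\int\phi\otimes\phi\dd\xi$ has rank at most $m$ and Hilbert--Schmidt norm at most $\delta$. So its trace norm is at most $\tau$.

Fix $y\in\R^d$ and a complex number $\omega$ with $|\omega|\le1$. Translate the orthonormal basis of $\calH$ to be centred at $y$, and let $N$ multiply the basis function with index $\nu$ by $\omega^{|\nu|}$. This is a contraction on the complexification of $\calH$, and $\langle N\phi(x),\phi(x)\rangle=e^{-2(1-\omega)|x-y|^2}$. Since $|\operatorname{tr}(N\Sigma_\xi)|\le\tau$, integration in $y$ shows that
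\[
g(z)=\iint e^{-z|x-y|^2}\dd\xi(x)\dd\xi(y)
\]
satisfies $|g(z)|\le2\tau$ for $|z-2|\le2$. Also, $|g|\le4$ on $\Re z>0$.

Thus the function $w\mapsto g(1/w)$ is bounded by $4$ on $\Re w>0$, and by $2\tau$ on $\Re w=1/4$. The three-lines theorem gives $g(j)\le4\tau^{4/j}$ for $j\ge4$. Hence $\|\xi\|_{k^j}^2=g(j)\le4\tau^{1/j}$ for all integers $j\ge1$.

So Claim~\ref{clm:moment} applies whenever $4K^2L^2\le\log(1/\tau)$. It gives $\calW(\pi_1,\hat p)\lesssim(\log(1/\tau))^{-1/4}$, and the same holds for the second marginal. Lemma~\ref{lem:dual} and~(\ref{eqn:plug}) complete the proof.
\end{proof}

\begin{proof}[Proof of the lower bound]
We spread the code example over many orthogonal directions, so that its MMD gains a factor of order $m^{-1/2}$.

Take the instance $(c,p,p',q)$ of Claim~\ref{clm:code} at the tolerance $\tau^6$, with the largest permitted $D$. Then $D\asymp\sqrt{\log(1/\tau)}$, the scale is $\eta\asymp(\log(1/\tau))^{-1/4}$, the gap is $\gamma\gtrsim\eta$, and $\|p-p'\|_{k^t}\le\tau^{12}$ for $t=1,2$. Since $\kappa(z)\lesssim(1+|z|)^{-6}$, the atoms of $p$ satisfy $\sum_up(u)^{1/4}\le C^D$. Let $G=\{u:p(u)\ge\tau^{16}\}$. Then $|G|\le\tau^{-16}$ and $p(G^c)\le C^D\tau^{12}$. For small $\tau_0$, the factors $C^D$ in this proof are at most $\tau^{-1/2}$.

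\emph{The marginals and the cost.} Let $n=\lfloor m\tau^{20}\rfloor\ge m\tau^{20}/2$. We work in $\R^D\times\R^n$, whose dimension is at most $m$, and write $x=(u,z)$. Put $(v_0,v_1,v_2,v_3)=(1,-7,14,-8)$. Then
\begin{equation}\label{eqn:kill}
\sum_l|v_l|=30,\qquad\sum_lv_l2^{-tl}=0\quad(t=0,1,2).
\end{equation}
For $0\le l\le3$ and $1\le j\le n$, let $z_{lj}=\sqrt{l\log2}\,e_j$, where $(e_j)$ is the standard basis of $\R^n$. Draw a label $(u,l,j)$ with probability $p(u)|v_l|/(30n)$, and let $P$ be the law of $(u,z_{lj})$. Define $P'$ in the same way from the weights
\[
\big(p(u)|v_l|+(p'(u)-p(u))\,v_l\big)/(30n).
\]
These are non-negative because $|p'-p|\le p$. On $\{z=0\}$, the measures $P,P'$ equal $p/30$ and $p'/30$.

Let $y_0=(0,\sqrt{1+\log2}\,e_1)$. Let $Q$ be the mixture of $q$, with weight $1/30$, and the point mass at $y_0$. Extend $c$ to the larger space by the same formula for the $\psi_i$, and put $\tilde c=(c-\phi(0)\otimes\phi(0))/2$. Then $\|\tilde c\|\le1$. By~(\ref{eqn:codecost}), for $y$ in the support of $Q$,
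\[
-4e\,\tilde c(x,y)=e^{-|x|^2}+1_{y\ne y_0}\,e^{-|z|^2}\Lambda(u,y),\qquad
\Lambda\big(u,\sigma/\sqrt D\big)=e^{-|u|^2}\Big(1+\frac4D\sum_iu_i\sigma_i\Big).
\]

\emph{The gap survives.} The first term has the same mean under $P$ and $P'$. Call the second term the reward. We have $|\Lambda|\le3$ everywhere, and $0.8\le\Lambda\le1.2$ when $|u|^2\le10^{-3}$. By~(\ref{eqn:small}) and Chebyshev's inequality, $p(|u|^2>10^{-3})\lesssim D\eta^4\lesssim\eta^2$.

In any coupling of $P$ and $Q$, the events $\{z\ne0,\,y\ne y_0\}$ and $\{z=0,\,y=y_0\}$ have equal mass. Exchange their targets. Where $|u|^2\le10^{-3}$, the first event loses a reward of at most $0.6$ per unit mass, and the second gains at least $0.8$. So the mean reward falls by at most $C\eta^2$. After the exchange, the reward comes from a coupling of $p/30$ and $q/30$. For the source $P'$, any coupling of $p'/30$ and $q/30$ is available. Moreover $\Lambda(u,y)=e^{-|u|^2}-2e\,c(u,y)$, and $e^{-|u|^2}$ has the same mean under $p$ and $p'$. Therefore, for small $\tau_0$,
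\begin{equation}\label{eqn:lifted}
\OT_{\tilde c}(P,Q)-\OT_{\tilde c}(P',Q)\ge\gamma/60-C\eta^2\gtrsim\eta.
\end{equation}

\emph{A feasible plan on the samples.} Draw $m$ labels, which give the empirical measure $\hat P$. Call $j$ good if every label $(u,l,j)$ with $u\in G$ occurs at least half as often as expected. Each of these expected counts is at least $\tau^{-4}/30$. By Chernoff's bound, $j$ fails to be good with probability at most $4\tau^{-16}\exp(-\tau^{-4}/240)\le\tau$.

Let $\rho_j$ be the signed measure with mass $v_l$ at $z_{lj}$ for each $l$. Define
\[
\xi=\big((p'-p)1_G\big)\otimes\frac1{60n}\sum_{j\text{ good}}\rho_j .
\]
Then $|\xi|\le\hat P$, and $\xi$ has total mass zero by~(\ref{eqn:kill}). So $\hat P+\xi$ is a probability measure on the sample.

For $j\ne j'$ we have $k^t(z_{lj},z_{l'j'})=2^{-tl}2^{-tl'}$. By~(\ref{eqn:kill}), the embeddings of the $\rho_j$ are thus orthogonal for $t=1,2$. Each has norm at most $30$. Since the kernel factorizes over $u$ and $z$,
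\[
\|\xi\|_{k^t}\le\frac{\|p-p'\|_{k^t}+p(G^c)}{2\sqrt n}\le\frac{(1+C^D)\,\tau^2}{\sqrt m}<\frac\tau{\sqrt m}\qquad(t=1,2).
\]
Lemma~\ref{lem:feas} gives $\hat V_{\tau/\sqrt m}\le\OT_{\tilde c}(\hat P+\xi,\hat Q)$.

\emph{The value of this plan.} The cost is bounded by one and depends on $x$ only through $(u,l)$. It is therefore enough to compare the laws of $(u,l)$, and the targets, in total variation. For $\hat P$ against $P$, the mean distance is at most $4m^{-1/2}\sum_up(u)^{1/2}\le C^Dm^{-1/2}\lesssim\tau$. The same bound holds for $\hat Q$ against $Q$. For $\xi$ against $(P'-P)/2$, the mean distance is at most $\tau+p(G^c)\lesssim\tau$. By convexity and~(\ref{eqn:lifted}),
\[
\OT_{\tilde c}(P,Q)-\E\hat V_{\tau/\sqrt m}\ \ge\ \OT_{\tilde c}(P,Q)-\OT_{\tilde c}\Big(\frac{P+P'}2,Q\Big)-C\tau\ \gtrsim\ \big(\log(1/\tau)\big)^{-1/4}.
\]
This proves the lower bound. It matches the upper bound, because $\log m\ge\log(1/\tau)$.

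Finally, if $\delta_m\sqrt m\to0$, then the upper bound gives $\sup_dR(d,m,\delta_m)\to0$. Otherwise $\delta_m\sqrt m\ge\tau$ along a subsequence, for some fixed $\tau\in(0,\tau_0]$. As $\hat V_\delta$ is non-increasing in $\delta$, the last display keeps the risk away from zero along that subsequence.
\end{proof}

\end{document}
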